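\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Homophily and Contagion Are Confounded in Networks of Every Size, and the Worst Case Can Be Computed Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shalizi and Thomas showed that latent homophily prevents the nonparametric
identification of social contagion. Their argument does not say which models
are affected, or by how much. We answer both questions for binary behaviors,
granting the analyst the exact joint distribution of all ties and all
behaviors. For every network size and every number of waves, the contagion
effect is unidentified on an open and dense set of models, even if the mechanism
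of tie formation is known. When the chance of befriending an adopter lies in a
given range, we find the exact worst-case width of the identified set for the
effect of making a friend adopt. If only adopters exert influence, this width is
given by a formula of Chebyshev type, while the effect of stopping a friend from
adopting is point identified. If non-adopters may exert influence too, the width
in directed networks is that of the trivial bounds, at every network size, and a
logistic contagion model can have exactly the same distribution as a model with
no contagion at all.
\end{abstract}

\tableofcontents

\section{Introduction: ``And if somebody had pushed him?''}

Friends tend to behave alike, and it is hard to tell whether they have
influenced one another or have only picked one another. \citet{ST} made the
difficulty vivid with two friends, Ian and Joey, and a bridge; we borrow all
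three. If Joey jumps and Ian follows, the reason may be Joey's example
(contagion). It may also be an unrecorded taste for danger, which is what made
them friends in the first place (latent homophily). The main result of that
paper is that the second possibility makes the strength of the first
nonparametrically unidentifiable. A reader who accepts this may still ask:
\begin{enumerate}
\item Does identification fail only at some specially arranged models, or at
  nearly all of them?
\item How far apart can two values of the effect be, and still fit the same
  observations?
\item Does it help to watch everybody else in town, and all of their
  friendships?
\item Is it as hard to learn the effect of restraining a Joey who jumped as the
  effect of pushing a Joey who did not?
\end{enumerate}

We show that the failure is generic in the mathematical sense of the word. For
every network size and at every wave, there is an open and dense set of models
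at which the effect can be moved up or down without changing the distribution of
anything observable (Section \ref{sec:generic}).

We then measure the failure (Section \ref{sec:width}). The answer depends on who
can exert influence. If only those who have adopted the behavior can, the
worst-case width of the identified set for pushing Joey has a closed form. It is
never zero, but it falls geometrically with each bystander who is not already an
adopting friend of Ian's. If friends who have not adopted can matter as well,
the worst case in a directed network of any size is as bad as it is for two
people. Even the existence of contagion can then be hidden perfectly (Section
\ref{sec:exact}).

Because the width is exact, half of its proof is good news, which we collect in
Section \ref{sec:positive}. When only adopters exert influence, the effect of
restraining Joey is identified, and the effect of pushing him has explicit
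bounds. Section \ref{sec:conclusion} discusses the limits of these results.

\subsection{Models, Effects, Conventions}

There are $n\ge2$ individuals, observed at waves $0,\dots,T$, with $T\ge1$.
Their latent traits $X_i$ are independent with a common distribution $\mu$.
Given the traits, $i$ names $j$ as a friend ($A_{ij}=1$) with probability
$w(X_i,X_j)$, independently over ordered pairs. In the undirected version, $w$
is symmetric and there is one draw per unordered pair. Observed covariates are
left out.

Behavior is binary, and we say that $i$ \emph{adopts} at wave $t$ if
$Y_i(t)=1$; adoption need not be permanent. Given the traits, the ties and the
past, individuals act independently. They adopt at wave $0$ with probability
$q(X_i)$, and at wave $t\ge1$ with probability
\[
f_t\bigl(X_i,\;Y_i(t-1),\;k_1,\;k_0\bigr),
\]
where the \emph{exposure} $(k_1,k_0)$ counts the friends named by $i$ who did
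and did not adopt at wave $t-1$. The functions $q,w,f_1,\dots,f_T$ are
measurable and otherwise arbitrary. This is the causal structure of Shalizi and
Thomas, written out for $n$ people, and as in their paper the mechanism may
change from wave to wave. We call a model \emph{adopter-driven} if no $f_t$
depends on $k_0$, and we then drop that argument. Infection models are of this
kind, as are regressions on $\sum_jA_{ij}Y_j(t-1)$.

Ian is individual 1, Joey is individual 2, and the other $n-2$ are
\emph{bystanders}. Let $D_t$ be Ian's probability of adopting at wave $t$ when
$Y_2(t-1)$ is set to $1$, minus the same probability when it is set to $0$. All
traits, all ties and all other behaviors at wave $t-1$ are left as they are. The
\emph{contagion effect} is
\[
\tau_t=\E[D_t\mid A_{12}=1].
\]
We also break up $\tau_1$ according to the state of affairs at wave $0$. Say
that the \emph{context} is $(k,m,\ell)$, where $k+m+\ell=n-2$, if the bystanders
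consist of $k$ adopters whom Ian names, $m$ adopters whom he does not name, and
$\ell$ non-adopters. For a fixed context, put
\[
\theta_y=\E[D_1\mid A_{12}=1,\ Y_1(0)=0,\ Y_2(0)=y,\ \text{context }(k,m,\ell)].
\]
Thus $\theta_0$ is what is gained by pushing Joey, and $\theta_1$ is what is
lost by restraining him.

The \emph{law} of a model is the joint distribution of all ties and all
behaviors at all waves. Within a class of models, the \emph{identified set} of
an effect is the set of its values over the models with a given law
\citep{Manski}. Its \emph{width} is its supremum minus its infimum. When
discussing an effect we assume that its conditioning event has positive
probability.

Whenever we condition on initial behaviors, we assume that
$\pi=\Pr(Y_i(0)=1)$ lies strictly between $0$ and $1$. Let $\nu_y$ be the
distribution of $X_i$ given $Y_i(0)=y$, and let
\[
p_y(x)=\int w(x,x')\,d\nu_y(x')
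\]
be the chance that someone with trait $x$ names a given person whose initial
behavior is $y$. The traits remain independent given the whole vector $Y(0)$.
Hence, \emph{given $Y(0)$ and $X_1=x$, Ian's ties are independent, and he names
$j$ with probability $p_{Y_j(0)}(x)$}. In an adopter-driven model, Bayes's rule
therefore gives
\begin{equation}\label{eq:theta}
\theta_y=\frac{\int V_y(x)\,[f_1(x,0,k+1)-f_1(x,0,k)]\,d\nu_0(x)}{\int V_y(x)\,d\nu_0(x)},
\qquad V_y=p_y\,p_1^k\,(1-p_1)^m .
\end{equation}

We will also use Lagrange interpolation. For
$0<\lambda_0<\dots<\lambda_d$, the weights
$L_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ have signs $(-1)^i$, and
\begin{equation}\label{eq:lagrange}
\sum_{i=0}^dL_iR(\lambda_i)=R(0)\qquad\text{for every polynomial $R$ of degree at most $d$.}
\end{equation}

\section{How Latent Traits Conceal the Strength of Contagion}

The argument of \citet[\S2.1]{ST} is graphical. Conditioning on a tie opens a
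path from Joey's behavior, through the two latent traits, to Ian's, and no
observed variable blocks it. Non-identifiability in this sense \citep{Pearl}
means that \emph{some} two models share a law and differ in their effects. It
does not say that the model at hand is one of them, nor that the difference is
large. Shalizi and Thomas raised the problem of bounding the effect in their
\S4.2, and left it open.

Much of the later work recovers the effect by adding structure. \citet{MS}
estimate the traits from a growing network, under a block or latent space model
with a linear outcome equation. \citet{Auerbach} matches individuals with
similar ties in a partially linear model. \citet{Jochmans} builds instruments
for a linear model from the ties among other people, and \citet{Egami} use
negative controls.

The work closest to ours is on bounds. \citet{VSG} bound contagion from the
trajectories of tied pairs, allowing arbitrary traits but requiring the dynamics
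to be the same at every wave. \citet{VanderWeele} gives a sensitivity analysis.
\citet{Clark} gives a nonparametric one for the risk-ratio version of $\tau_1$,
in which the analyst limits both the effect of the traits on behavior and their
imbalance between exposed and unexposed pairs. These bounds are computed from
the behavior of tied pairs. They do not determine what could be extracted from
the full law, in which every other tie and behavior is a potential proxy for the
traits. As far as we know, neither the genericity nor the size of the
confounding has been established for that law.

To establish them, we need a way of changing a model while fixing every one of
its observable probabilities. Fix a wave $t\ge1$ and an integer $\kappa\ge1$.
Call a model \emph{seeded} if its trait space contains disjoint sets
$\mathcal S$ (seeds) and $\mathcal C$ (susceptibles), the latter divided into
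finitely many groups, such that:
\begin{enumerate}
\item[(i)] There are no ties between $\mathcal S\cup\mathcal C$ and any other
  traits. A susceptible $x$ names a seed with probability $\lambda(x)$. The
  probability of a tie between two susceptibles depends only on their groups.
  Ties between seeds, and in the directed case ties from seeds to susceptibles,
  have one constant probability.
\item[(ii)] Nobody in $\mathcal S\cup\mathcal C$ adopts before wave $t-1$. At
  wave $t-1$ the seeds adopt and the susceptibles do not.
\item[(iii)] From wave $t$ on, they all adopt with probability $\frac12$, with
  one exception: at wave $t$, a susceptible $x$ with exactly $\kappa$ adopting
  friends adopts with probability $\frac12+h(x)$.
\end{enumerate}

\begin{lemma}\label{lem:seeded}
With its other ingredients fixed, the law of a seeded model depends on the
distribution of $(\lambda,h)$ only through the integrals
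\[
\int\lambda^a\,d\mu\quad(a\ge0),\qquad\int h\,\lambda^a\,d\mu\quad(a\ge\kappa),
\]
taken over each group for $a\le n-2$, and over all of $\mathcal C$ for $a=n-1$.
\end{lemma}

\begin{proof}
The probability of a value of $(A,Y)$ is an integral over $X_1,\dots,X_n$ of a
product of Bernoulli likelihoods. Split it according to who is a seed, who is in
each group, and who is neither. Consider a non-vanishing piece with $r$ seeds,
and a susceptible $i$ who names $b$ of them. The only factors which vary as
$X_i$ ranges over its group are
\[
\lambda(X_i)^b\,(1-\lambda(X_i))^{r-b}
\]
and, if $b=\kappa$, the factor $\frac12\pm h(X_i)$. They involve nobody else's
trait. So $X_i$ can be integrated out separately, giving a linear combination of
the stated integrals over its group, with $a\le r$. This settles $r\le n-2$. If
$r=n-1$, then $i$ is the only non-seed and no other factor depends on its group.
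Summing over groups then gives integrals over $\mathcal C$.
\end{proof}

The integral of $h$ itself is missing from the list. We see a person's response
to adopters only if that person has befriended some, which always costs a factor
of $\lambda$. A friend who is pushed costs no such factor.

\subsection{Contagion Effects Are Unidentified at Nearly Every Model}
\label{sec:generic}

In this subsection $\mu$ is uniform on $[0,1]$, which loses no generality for
standard Borel trait spaces. The distance between two models is the supremum
distance between their functions $(q,w,f_1,\dots,f_T)$. A \emph{$K$-block model}
is one whose functions depend on a trait only through which of $K$ equal
intervals contains it.

\begin{theorem}\label{thm:generic}
Fix $n\ge2$ and $1\le t\le T$. Consider either all models or the adopter-driven
ones, on directed or on undirected networks. There is an open and dense set
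$\mathcal U$ of models with the following property. For every $M\in\mathcal U$
and every real $u$ close enough to $0$, some model in the class has the same law
as $M$, differs from $M$ only in $f_t$, and has contagion effect $\tau_t(M)+u$.
For all sufficiently large $K$, the set $\mathcal U$ contains Lebesgue-almost
every $K$-block model.
\end{theorem}

Since only $f_t$ changes, it would not be enough to be told how ties form, or
how people behave at every other wave. The proof combines a rank criterion, as
in \citet{Rothenberg}, with the planting of a small seeded population.

\begin{proof}
Write $P_o(M)$ for the probability that $(A,Y)$ takes the value $o$, and put
$\Psi(M)=\E[A_{12}D_t]$. Each of these is a finite sum of integrals over
$[0,1]^n$ of products of values of the model's functions. A \emph{direction} is
a bounded measurable function $h$ with the same arguments as $f_t$, and
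$\partial_h$ denotes the derivative at $s=0$ when $f_t$ is replaced by $f_t+sh$.
For fixed $h$, the quantities $\partial_hP_o$ and $\partial_h\Psi$ are again
finite sums of integrals of bounded products. They are therefore continuous
under $L^1$ convergence of the model's functions, and polynomial on any
finite-dimensional affine family of models.

\emph{Step 1: a model of maximal rank.} Let $r$ be the largest rank of the
matrix $(\partial_hP_o(M))_{o,h}$, over all models in the class and all finite
lists of directions. It is finite because there are finitely many $o$. Choose a
model $M_0$, directions $h_1,\dots,h_r$ and values $o_1,\dots,o_r$ for which the
corresponding $r\times r$ minor is non-zero.

\emph{Step 2: an invisible direction.} Redefine $M_0$ on the traits in
$[0,2\delta)$ to make it seeded, with $\mathcal S=[0,\delta)$, a single group
$\mathcal C=[\delta,2\delta)$, $\kappa=1$ and $h=0$. Cut $\mathcal C$ into $n$
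equal parts, on which $\lambda$ takes values
$0<\lambda_0<\dots<\lambda_{n-1}<1$. Set the remaining tie probabilities within
$\mathcal S\cup\mathcal C$ to $\frac12$. Call the result $M_*$. It is within
$O(\delta)$ of $M_0$ in $L^1$, so we can fix $\delta$ small enough that the
minor from Step 1 is non-zero at $M_*$.

Let the direction $h_0$ equal $L_i$ when the trait lies in the $i$th part of
$\mathcal C$ and $k_1=1$, and let it vanish otherwise. By \eqref{eq:lagrange},
$\sum_iL_i\lambda_i^a=0$ for $1\le a\le n-1$. Lemma \ref{lem:seeded} then gives
\[
\partial_{h_0}P_o(M_*)=0\qquad\text{for every }o.
\]
On the other hand, suppose Ian's trait is in the $i$th part. He names Joey with
probability $\delta(\frac12+\lambda_i)$. Independently, the number $B_i$ of
seeds he names among the bystanders is binomial with parameters $n-2$ and
$\delta\lambda_i$. Thus
\[
\partial_{h_0}\Psi(M_*)
=\frac{\delta^2}{n}\sum_iL_i\,\bigl(\tfrac12+\lambda_i\bigr)\bigl[\Pr(B_i=0)-\Pr(B_i=1)\bigr]
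=\frac{\delta^2}{2n}.
\]
The last equality is \eqref{eq:lagrange}, since $L_i$ multiplies a polynomial in
$\lambda_i$ of degree at most $n-1$ with constant term $\frac12$.

\emph{Step 3: the generic set.} Let $\Delta(M)$ be the determinant of the
derivatives of $\Psi,P_{o_1},\dots,P_{o_r}$ in the directions $h_0,\dots,h_r$.
Step 2 shows that $\Delta(M_*)\ne0$. Let $\mathcal U$ consist of the models for
which $\Delta\ne0$ and $f_t$ is bounded away from $0$ and $1$. This set is open.
On the segment from any model to $M_*$, the function $\Delta$ is a non-zero
polynomial, and so has finitely many zeros. Since models with $f_t$ bounded away
from $0$ and $1$ are open and dense, it follows that $\mathcal U$ is dense.

Averaging the functions of $M_*$ over blocks gives $K$-block models which
converge to $M_*$ in $L^1$. So for all large $K$, the function $\Delta$ is a
non-zero polynomial in the block parameters, and its zeros form a null set.

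\emph{Step 4: moving the effect.} Let $M\in\mathcal U$. Then $\Pr(A_{12}=1)>0$,
for otherwise all derivatives of $\Psi$ would vanish. For small
$s\in\mathbb R^{r+1}$, let $M_s$ be the model with $f_t+\sum_as_ah_a$ in place
of $f_t$. The map
\[
s\mapsto(\Psi,P_{o_1},\dots,P_{o_r})(M_s)
\]
has Jacobian determinant $\Delta(M_s)\neq0$ near $s=0$. By the inverse function
theorem there is a smooth curve $s(u)$, with $s(0)=0$, along which
$P_{o_1},\dots,P_{o_r}$ are constant and $\Psi=\Psi(M)+u\Pr(A_{12}=1)$.

At each point of the curve the gradients of $P_{o_1},\dots,P_{o_r}$ are linearly
independent. By the maximality of $r$, the gradient of every other $P_o$ is a
linear combination of them, and hence is orthogonal to $s'(u)$. So the whole law
is constant along the curve, while $\tau_t=\Psi/\Pr(A_{12}=1)$ equals
$\tau_t(M)+u$.
\end{proof}

The seeded population serves only to show that $\Delta$ is not identically zero.
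The models in $\mathcal U$ need not contain anything like it. They can have all
their probabilities bounded away from $0$ and $1$, and can lie uniformly close
to whatever model of homophily the reader prefers.

\subsection{The Exact Width of the Identified Set}
\label{sec:width}

If some people never befriend adopters, nothing can be learned about how they
would react to one. To exclude this, fix $0<\alpha<\beta<1$, and consider models
in which
\begin{equation}\label{eq:range}
\alpha\le p_1(x)\le\beta\qquad\text{for all }x.
\end{equation}
The effect of the traits on behavior is left unrestricted. Put
\[
\rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},\qquad
\sigma=\frac{\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}}{\sqrt{\beta(1-\alpha)}+\sqrt{\alpha(1-\beta)}},
\]
so that $0<\rho<\sigma<1$.

\begin{theorem}\label{thm:width}
Fix $n\ge2$, $T\ge1$ and a context $(k,m,\ell)$.
\begin{enumerate}
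\item[(a)] Among adopter-driven models satisfying \eqref{eq:range}, on directed
  or on undirected networks, $\theta_1$ is point identified. The largest width
  of the identified set of $\theta_0$, over all laws, is exactly
  \begin{equation}\label{eq:W}
  W=\frac{2}{\rho^{\ell}\sigma^{m}+\rho^{-\ell}\sigma^{-m}} .
  \end{equation}
  It is attained at the law of a model with no contagion, where the identified
  set is $[-W/2,W/2]$.
\item[(b)] Among all directed models satisfying \eqref{eq:range}, the supremum
  of the width of the identified set of $\theta_0$ is $1$.
\end{enumerate}
\end{theorem}

Roughly, each non-adopting bystander multiplies $W$ by $\rho$, and each adopter
whom Ian does not name multiplies it by $\sigma$. Adopters whom he does name
contribute nothing. When $m=0$, the width is
$1/T_\ell\bigl(\frac{\beta+\alpha}{\beta-\alpha}\bigr)$, with $T_\ell$ the
Chebyshev polynomial, and depends on the tie probabilities only through
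$\beta/\alpha$. If this ratio is $4$, then $\ell=0,1,2,3$ give
$W=1,\ 0.60,\ 0.22,\ 0.07$. Shalizi and Thomas remarked that a third individual
would not restore identification. That is so, but in adopter-driven models the
third individual does help, and \eqref{eq:W} says by how much.

We prove here that the width $W$ is attained. Part (b) is proved in Section
\ref{sec:exact}, and the rest of part (a) in Sections \ref{sec:restrain} and
\ref{sec:bounds}. Both bounds in (a) rest on one polynomial, of a kind going
back to Chebyshev, Markov and Bernstein \citep{Achieser}.\footnote{Pairing
polynomial approximation with moment matching is an established technique. We
take it from \citet{WuYang}, who use it to count unseen species, and from
\citet{DDL}, who use it to bound average effects in panel logit models.}

\begin{lemma}\label{lem:poly}
Let $d=m+\ell$. There is a polynomial $Q$ of degree at most $d$ with $Q(0)=1$
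and $|Q(p)|\le W(1-p)^m$ on $[\alpha,\beta]$. Moreover, there are points
$\lambda_0<\dots<\lambda_d$ in $[\alpha,\beta]$ with
$Q(\lambda_i)=(-1)^iW(1-\lambda_i)^m$.
\end{lemma}

\begin{proof}
Let
\[
F(a,b)=(\beta-\alpha)^{-d}\,(a+b)^{2\ell}\,\bigl(a\sqrt{1-\alpha}+b\sqrt{1-\beta}\bigr)^{2m}.
\]
The polynomial $\frac W2[F(a,b)+F(a,-b)]$ is homogeneous of degree $2d$ and even
in $b$, so it is a form of degree $d$ in $a^2$ and $b^2$. Substituting
$a^2=\beta-p$ and $b^2=\alpha-p$ defines $Q(p)$.

At $p=0$, take $a=\sqrt\beta$ and $b=\sqrt\alpha$. Then
$F(a,b)=\rho^{-\ell}\sigma^{-m}$ and $F(a,-b)=\rho^\ell\sigma^m$, so $Q(0)=1$.

For $p\in[\alpha,\beta]$, take $a=\sqrt{\beta-p}$ and
$b=\mathrm i\sqrt{p-\alpha}$. The numbers $a+b$ and
$a\sqrt{1-\alpha}+b\sqrt{1-\beta}$ have squared moduli $\beta-\alpha$ and
$(\beta-\alpha)(1-p)$. The argument of each increases continuously from $0$ to a
right angle as $p$ goes from $\alpha$ to $\beta$. Hence
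$Q(p)=W(1-p)^m\cos\varphi(p)$, where $\varphi$ starts at $0$ and increases
continuously through $d$ half-turns. Let $\lambda_0=\alpha$, and let $\lambda_i$
be the point where the $i$th half-turn is completed.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:width}(a)]
Let $L_i$ be the Lagrange weights of the points in Lemma \ref{lem:poly}.
Applying \eqref{eq:lagrange} to $(1-p)^m$ and to $Q$ gives
\begin{equation}\label{eq:sums}
\sum_iL_i(1-\lambda_i)^m=1,\qquad\sum_i|L_i|(1-\lambda_i)^m=1/W .
\end{equation}
Build a seeded model with $t=1$ and $\kappa=k+1$. The population consists of
seeds and two groups of susceptibles, each of mass $\frac13$. Within each group,
$\lambda=\lambda_i$ with probability proportional to $|L_i|\lambda_i^{-k}$. A
tie between two susceptibles has probability $\beta$ if both are in the first
group, and $0$ otherwise. The constant in (i) is $\beta$. Since $p_1=\lambda$
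for susceptibles and $p_1=\beta$ for seeds, \eqref{eq:range} holds. For
$s\in[-1,1]$, on the set where $\lambda=\lambda_i$, let
\[
h=(-1)^is/2\ \text{ in the first group},\qquad h=-(-1)^is/2\ \text{ in the second.}
\]

Over either group, $\int h\lambda^a\,d\mu$ is a multiple of
$\sum_iL_i\lambda_i^{a-k}$. This vanishes for $k+1\le a\le n-2$, because then
$1\le a-k\le d$. For $a=n-1$ the two groups cancel. By Lemma \ref{lem:seeded},
the law does not depend on $s$, and at $s=0$ there is no contagion.

Only members of the first group name non-adopters, among those who are
non-adopters themselves, and they all do so with the same probability. So
\eqref{eq:theta} and \eqref{eq:sums} give
\[
\theta_0=\frac s2\cdot\frac{\sum_iL_i(1-\lambda_i)^m}{\sum_i|L_i|(1-\lambda_i)^m}=\frac{sW}2 .
\]
The identified set therefore contains $[-W/2,W/2]$.
\end{proof}

\section{How Homophily Can Look Exactly Like Contagion}
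\label{sec:exact}

For many behaviors, a friend who abstains also sets an example. The model of
Shalizi and Thomas allows this, since it asks only that influence travel along
ties. We now show that the confounding then need not fade as the network grows.
The device is to re-describe a hidden difference between people as a response to
their circumstances, an old source of apparent contagion \citep{Feller}. What
needs care is to make the re-description depend on a person's friends alone,
while matching the law of the entire network.

Take a directed network with three traits. Seeds adopt at wave $0$, and types
$a$ and $b$ do not. The prior odds of $b$ against $a$ are $\omega$. A person
whose initial behavior is $y$ is named with probability
\[
u_y\ \text{ by type }a,\qquad v_y=\epsilon+(1-\epsilon)u_y\ \text{ by type }b,
\]
where $0<\epsilon<1$ and $0\le u_y<1$. This defines a function $w$, because
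initial behavior is determined by the trait. Seeds name everyone with
probability $u_1$, and adopt again at wave $1$. After wave $1$, everyone repeats
their previous behavior.

Given $Y(0)$, the pairs consisting of the $i$th row of $A$ and $Y_i(1)$ are
independent over $i$. Moreover $(1-v_y)/(1-u_y)=1-\epsilon$ for both values of
$y$, so failing to name someone is the same evidence about one's type whoever
that someone is. Given $A$ and $Y(0)$, the odds that a non-adopter with exposure
$(k_1,k_0)$ has type $b$ are therefore
\[
\Omega(k_1,k_0)=\omega\Bigl(\frac{v_1}{u_1}\Bigr)^{k_1}\Bigl(\frac{v_0}{u_0}\Bigr)^{k_0}(1-\epsilon)^{n-1-k_1-k_0},
\]
where a factor with exponent zero is read as $1$. It follows that the law
depends on the responses of types $a$ and $b$ only through the averages
\begin{equation}\label{eq:average}
\frac{f_1(a,0,k_1,k_0)+\Omega(k_1,k_0)\,f_1(b,0,k_1,k_0)}{1+\Omega(k_1,k_0)},
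\end{equation}
with infinite odds putting all the weight on $b$.

\begin{theorem}\label{thm:equiv}
For every $n\ge2$, $T\ge1$ and $\gamma>0$, there are two directed models with
the same $\mu$, $q$ and $w$, and the same law, such that:
\begin{enumerate}
\item in the first, each person's behavior depends on their own trait alone;
\item in the second, no $f_t$ depends on the trait, and switching any one friend
  from non-adoption to adoption raises a non-adopter's log odds of adopting at
  wave $1$ by exactly $\gamma$.
\end{enumerate}
All tie probabilities lie in $[e^{-\gamma}/(2n),\,2/n]$. The first model has
$\tau_1=0$, and the second has $\tau_1\ge c(\gamma)>0$, where $c(\gamma)$ does
not depend on $n$.
\end{theorem}

\begin{proof}
Make the three traits equally likely, and take
\[
\epsilon=u_0=\frac1n,\qquad u_1=\frac{\epsilon}{e^\gamma(2-\epsilon)-1+\epsilon}.
\]
The last denominator lies between $1$ and $2e^\gamma$, which gives the stated
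range of tie probabilities. Also $v_0/u_0=2-\epsilon$ and
$v_1/u_1=e^\gamma(2-\epsilon)$. In the first model, type $b$ adopts at wave $1$
and type $a$ does not. In the second, both adopt with probability
$\Omega/(1+\Omega)$. The averages \eqref{eq:average} agree, so the laws agree.
Switching one friend multiplies $\Omega$ by $e^\gamma$.

In the second model $D_1\ge0$ always. Seeds have the smallest tie probability,
so given $A_{12}=1$, Ian is a non-adopter with probability at least $\frac23$.
He then has no other friend with probability at least
$(1-2/n)^{n-2}\ge e^{-2}$. In that case, switching Joey takes his odds from
$z=(2-\epsilon)(1-\epsilon)^{n-2}$ to $e^\gamma z$. Since $z\in[1/e,2]$, the
resulting gain in probability is bounded below by a positive function of
$\gamma$.
\end{proof}

The second model is an ordinary logistic regression on the numbers of adopting
and non-adopting friends. Both coefficients are positive, and the first exceeds
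the second by $\gamma$. No test can tell it from the first model, whether from
one large network or from any number of replications. In particular, its
individual trajectories are mutually independent, because they are so in the
first model. \citet[\S4.1]{ST} proposed detecting contagion by predicting one
random half of the network from the other. Theorem \ref{thm:equiv} shows that
contagion can be present while that procedure has no power at all.

\begin{proof}[Proof of Theorem \ref{thm:width}(b)]
The effect $\theta_0$ is a probability minus an observable probability, so the
width is at most $1$. For the converse, take $u_0=0$, $u_1=\alpha$, and
$\epsilon$ small enough that $v_1\le\beta$, so that \eqref{eq:range} holds.
Choose $\omega$ so that $\Omega(k+1,0)=1$. Let types $a$ and $b$ adopt at wave
$1$ with probability $\frac12$, except at exposure $(k+1,0)$, where their
probabilities are $(1-s)/2$ and $(1+s)/2$. All the averages \eqref{eq:average}
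equal $\frac12$, so the law is the same for every $s\in[-1,1]$.

On the event defining $\theta_0$, Ian names a non-adopter, and so has type $b$.
With probability $(1-\epsilon)^\ell$ he names none of the non-adopting
bystanders. Pushing Joey then moves his exposure from $(k,1)$ to $(k+1,0)$, and
$D_1=s/2$. Otherwise $D_1=0$. Thus $\theta_0=s(1-\epsilon)^\ell/2$, and the
width is at least $(1-\epsilon)^\ell$. Now let $\epsilon\to0$.
\end{proof}

\section{Constructive Results}
\label{sec:positive}

We return to adopter-driven models. Here an adopter whom Ian does not name has
the same effect on him as any non-adopter, namely none. Yet each adopter he
passes over tells us something about $p_1(X_1)$. Comparing networks with
different numbers of adopters thus reweights Ian's trait while holding his
exposure fixed. We use this in three ways.

\subsection{Identifying the Effect of Restraint from Non-Neighbors}
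\label{sec:restrain}

\begin{lemma}\label{lem:moments}
Let $y,b\in\{0,1\}$ and $\kappa\ge0$, and let $R(p)$ be a polynomial divisible
by $p^\kappa$, of degree at most $n-1-b$. In an adopter-driven model, the law
determines
\[
\int p_0^b\,R(p_1)\,f_1(x,y,\kappa)\,d\nu_y\qquad\text{and}\qquad\int p_0^b\,R(p_1)\,d\nu_y .
\]
\end{lemma}

\begin{proof}
Let $\kappa\le a\le n-1-b$. Condition on a value of $Y(0)$ in which Ian's
behavior is $y$ and exactly $a$ of the others adopt. Consider the event that he
names the first $\kappa$ of these adopters and none of the rest, and, if $b=1$,
that he names the first of the other non-adopters. Its probability is
\[
\int p_0^b\,p_1^\kappa(1-p_1)^{a-\kappa}\,d\nu_y .
\]
Requiring also that $Y_1(1)=1$ inserts the factor $f_1(x,y,\kappa)$. As $a$
varies, the polynomials $p^\kappa(1-p)^{a-\kappa}$ form a basis for the
permitted $R$.
\end{proof}

The weight $V_1=p_1^{k+1}(1-p_1)^m$ has degree at most $n-1$ and is divisible by
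$p_1^{k+1}$. So the lemma, with $b=0$, determines every integral in
\eqref{eq:theta} for $\theta_1$. This proves that $\theta_1$ is identified, and
it does not use \eqref{eq:range}.

When $n=2$, the resulting formula is
\[
\theta_1=\frac{\Pr(Y_1(1)=1\mid Y(0)=(0,1))-\Pr(Y_1(1)=1\mid Y(0)=(0,0))}{\Pr(A_{12}=1\mid Y(0)=(0,1))}.
\]
This is the adjustment of \citet{Bloom} for no-shows in an experiment, with
Joey's initial behavior as the offer of treatment and the tie as its acceptance.
It also bears out the suggestion of \citet[\S4.1]{ST} that something can be
gained by not conditioning on the tie.

\subsection{Bounds on the Effect of Pushing}
\label{sec:bounds}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:width}(a)]
By Lemma \ref{lem:moments} with $b=1$, the law determines $\int V_0\,d\nu_0$ and
$\int V_0f_1(x,0,k)\,d\nu_0$. What remains of \eqref{eq:theta} is
$\int V_0\,g\,d\nu_0$, where $g(x)=f_1(x,0,k+1)-\frac12$. With $Q$ from Lemma
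\ref{lem:poly}, write
\begin{equation}\label{eq:split}
\int V_0\,g\,d\nu_0
=\int p_0\,p_1^k\bigl[(1-p_1)^m-Q(p_1)\bigr]g\,d\nu_0
+\int p_0\,p_1^k\,Q(p_1)\,g\,d\nu_0 .
\end{equation}
Since $Q(0)=1$, the polynomial $p^k[(1-p)^m-Q(p)]$ is divisible by $p^{k+1}$.
Its degree is at most $k+d=n-2$. So Lemma \ref{lem:moments} determines the first
term on the right. Since $|g|\le\frac12$ and $|Q(p_1)|\le W(1-p_1)^m$, the
second term is at most $\frac W2\int V_0\,d\nu_0$ in absolute value. Hence
$\theta_0$ lies within $W/2$ of a number determined by the law.
\end{proof}

This completes the proof of Theorem \ref{thm:width}. The interval needs no
optimization: its center is found by expanding one polynomial in the basis of
Lemma \ref{lem:moments}. Averaging over contexts bounds the overall effect as
well.

\begin{corollary}
Among adopter-driven models satisfying \eqref{eq:range}, the identified set of
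$\tau_1$ has width at most $2\,(\sigma+(1-\sigma)\beta)^{n-2}$.
\end{corollary}

\begin{proof}
The preceding arguments apply equally when $Y_1(0)=1$, with $\nu_1$ in place of
$\nu_0$. Now $\tau_1$ is an average, with observable weights, of the effects
given $Y_1(0)$, $Y_2(0)$ and the context. Each of these has width at most
$W\le2\sigma^{n-2-k}$. Given $X_1$ and $A_{12}=1$, the count $k$ is binomial
with parameters $n-2$ and $\pi p_1(X_1)\le\beta$. So the expectation of
$\sigma^{n-2-k}$ is at most $(\sigma+(1-\sigma)\beta)^{n-2}$.
\end{proof}

\subsection{Few Latent Types}

Theorem \ref{thm:generic} leaves room for exceptional models at which more can
be identified. One source of exceptions is a population with few types, relative
to the size of the network. The analyst need not assume that the types are few,
because the law reveals it.\footnote{That a distribution with few atoms is
determined by its first moments is classical. \citet{DDL} obtain a similar
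threshold from it in their setting.}

\begin{proposition}
Consider a context with $k=0$, and an adopter-driven model in which $p_1$ takes
only $K$ values among non-adopters, all positive. If $n\ge2K+1$, then every
adopter-driven model with the same law has the same $\theta_0$. If
$2\le n\le2K$, this fails for some such model.
\end{proposition}

\begin{proof}
Let the values be $\lambda_1,\dots,\lambda_K$, and put
$R(p)=\prod_i(1-p/\lambda_i)$. If $2K\le n-1$, Lemma \ref{lem:moments} shows
that $\int R(p_1)^2\,d\nu_0=0$ in every adopter-driven model with the same law.
So $R(p_1)=0$ almost surely under $\nu_0$ in all of them. As $R(0)=1$ and
$K\le n-2$, we may use $R$ in place of $Q$ in \eqref{eq:split}. The second term
then vanishes, and $\theta_0$ is determined.

For the converse, take a seeded model with $t=\kappa=1$, no other traits, and
one group, within which ties have positive probability. Let $h=\pm\frac12$. On
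each of the sets $\{h=\frac12\}$ and $\{h=-\frac12\}$, let $\lambda$ induce the
same measure, with $K$ distinct atoms in $(0,1)$. The map from the masses and
locations of these atoms to the moments of orders $0,\dots,2K-1$ has a
non-singular Jacobian, since a polynomial of degree below $2K$ with $K$ double
roots is zero.

We can therefore raise the total mass of the first measure by a small $\delta$,
and lower that of the second by $\delta$, while fixing the moments of orders
$1,\dots,2K-1$ of each. If $n\le2K$, the law is unchanged by Lemma
\ref{lem:seeded}. But $\int_{\mathcal C}h(1-\lambda)^m\,d\mu$ changes by
$\delta$, while $\int_{\mathcal C}(1-\lambda)^m\,d\mu$ does not change. By
\eqref{eq:theta}, their ratio is $\theta_0$.
\end{proof}

\section{Conclusion: What the Bystanders Can Tell Us}
\label{sec:conclusion}

No finite network and no finite number of waves makes the contagion effect
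identifiable outside a nowhere dense set of models. How much this matters depends
on a substantive question which the causal graph does not record: whether
friends who abstain have any influence. If they may, the confounding can be as
bad in a city as in a pair. If they do not, the effect of restraining an adopter
is identified, and the uncertainty about creating one is at most \eqref{eq:W}, a
figure which no use of the observable distribution can improve in the worst
case.

These results have limits. They concern identification, and the bounds of
Section \ref{sec:positive} compare networks with very different numbers of
initial adopters. They are suited to many small groups, such as households or
classrooms, and do not supply an estimator for one large network. They also
require traits to be independent across individuals, which fails if people are
sorted into the groups by their traits. The exact widths are worst cases for the
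first wave, and the models attaining them have initial behavior determined by
the trait. For later waves and for noisy initial behavior, Theorem
\ref{thm:generic} shows that the width is generically positive, but we have not
computed it.

For studies which do fit these conditions, it matters which intervention is
meant by ``the effect of contagion''. The same data can settle what would have
happened had Joey been held back, and leave open what would have happened had he
been pushed.

\begin{thebibliography}{99}

\bibitem[Achieser(1956)]{Achieser}
Achieser, N.~I. (1956). \emph{Theory of Approximation}. New York: Ungar.

\bibitem[Auerbach(2022)]{Auerbach}
Auerbach, E. (2022). Identification and estimation of a partially linear
regression model using network data. \emph{Econometrica} 90:347--365.

\bibitem[Bloom(1984)]{Bloom}
Bloom, H.~S. (1984). Accounting for no-shows in experimental evaluation designs.
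\emph{Evaluation Review} 8:225--246.

\bibitem[Clark(2026)]{Clark}
Clark, D.~A. (2026). Sensitivity bounds and conservative inference for contagion
under latent homophily. arXiv:2606.18197.

\bibitem[Davezies et~al.(2021)]{DDL}
Davezies, L., X. D'Haultf{\oe}uille and L. Laage (2021). Identification and
estimation of average marginal effects in fixed effects logit models.
arXiv:2105.00879.

\bibitem[Egami and Tchetgen~Tchetgen(2024)]{Egami}
Egami, N. and E.~J. Tchetgen Tchetgen (2024). Identification and estimation of
causal peer effects using double negative controls for unmeasured network
confounding. \emph{Journal of the Royal Statistical Society B} 86:487--511.

\bibitem[Feller(1943)]{Feller}
Feller, W. (1943). On a general class of ``contagious'' distributions.
\emph{Annals of Mathematical Statistics} 14:389--400.

\bibitem[Jochmans(2020)]{Jochmans}
Jochmans, K. (2020). Peer effects and endogenous social interactions.
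arXiv:2008.07886.

\bibitem[Manski(2007)]{Manski}
Manski, C.~F. (2007). \emph{Identification for Prediction and Decision}.
Cambridge, MA: Harvard University Press.

\bibitem[McFowland and Shalizi(2023)]{MS}
McFowland, E., III and C.~R. Shalizi (2023). Estimating causal peer influence in
homophilous social networks by inferring latent locations. \emph{Journal of the
American Statistical Association} 118:707--718.

\bibitem[Pearl(2009)]{Pearl}
Pearl, J. (2009). \emph{Causality}, 2nd edition. Cambridge: Cambridge University
Press.

\bibitem[Rothenberg(1971)]{Rothenberg}
Rothenberg, T.~J. (1971). Identification in parametric models.
\emph{Econometrica} 39:577--591.

\bibitem[Shalizi and Thomas(2011)]{ST}
Shalizi, C.~R. and A.~C. Thomas (2011). Homophily and contagion are generically
confounded in observational social network studies. \emph{Sociological Methods
and Research} 40:211--239. arXiv:1004.4704.

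\bibitem[VanderWeele(2011)]{VanderWeele}
VanderWeele, T.~J. (2011). Sensitivity analysis for contagion effects in social
networks. \emph{Sociological Methods and Research} 40:240--255.

\bibitem[Ver~Steeg and Galstyan(2013)]{VSG}
Ver Steeg, G. and A. Galstyan (2013). Statistical tests for contagion in
observational social network studies. \emph{Proceedings of AISTATS 2013}.
arXiv:1211.4889.

\bibitem[Wu and Yang(2019)]{WuYang}
Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal
estimation of the unseen. \emph{Annals of Statistics} 47:857--883.

\end{thebibliography}

\end{document}
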